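# Spurious States in the Hopfield Model with a Rotated Standard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Hopfield network trained on $p$ rotated and equally distorted copies of one standard, we find how many fixed points there must be if $K$ uniformly random vectors are to be among them. Let $L=\log_2p$. For $L\le K\le p$ and $p\to\infty$, the minimum over all rotations and distortions is $2^{K-\sqrt{2KL-L^2}+o(K)}$ with high probability. The threshold for the appearance of unavoidable spurious states is $K\sim\log_2p$.

## Rotated Model

Consider a network of $n=p+q$ neurons, $p\ge2$, $q\ge1$, with no external field. Its Hebb matrix is built from the rotated patterns introduced by Litinskii [1,2]:

$$\vec s^{\,(l)}=(u-xUe_l,\ \underbrace{1,\ldots,1}_q),\qquad u=U(1,\ldots,1)^{\rm T},\qquad l=1,\ldots,p .$$

Here $U$ is a rotation of $\mathbb R^p$, the $e_l$ are the coordinate vectors, and the real number $x$ is the common distortion. The rotated standard $u$ can be any vector with $\|u\|^2=p$.

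Let $\sigma\in\{\pm1\}^p$ be the state of the first $p$ neurons, $Y=(u,\sigma)$, and let $Q$ be the sum of the last $q$ spins. The network maximizes the sum of the squared overlaps with the patterns,

$$F=p(Y+Q)^2-2x(Y+Q)Y+px^2. \tag{1}$$

A configuration is a *fixed point* if no flip of one spin strictly increases $F$. Since $F$ is strictly convex in $Q$, a fixed point has $Q=\pm q$. We count fixed points up to the overall sign. Thus $Q=q$, and a fixed point is specified by $\sigma$.

It was proposed in [1,2] to use the freedom in $u$ to give the network a preassigned set $A$ of fixed points. The limits of this method were left open in [2]. The method controls the ground states, but other fixed points may appear.

This happens already in the example of [2]. There $u$ is proportional to $(2,2,2,3,3,6,\ldots)$, the further entries being larger, and $A$ consists of the three vectors whose negative coordinates have total weight 6. Depending on $x$, either the six vectors of weight $2+3$ or the six vectors of weight $2+2+3$ are fixed points too. This leads to the following question.

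> Let $N(A)$ be the least number of fixed points among all networks (1) for which every vector of $A\subset\{\pm1\}^p$ is a fixed point ($N(A)=\infty$ if there is no such network). How large is $N(A)$ for a typical set of $K$ vectors?

The closest results known to us concern weights that are prescribed or random. The ordinary Hebb rule can create exponentially many spurious states [3]. Local optima of random number partitioning, to which (1) is closely related, are counted in [4,5], and a model with one planted solution is studied in [6]. In our problem the weights are chosen in the best possible way after $A$ is given.

## Main Results

**1°.** For $x>p/2$ and $Q=q$, Eq. (1) becomes

$$F={\rm const}-(2x-p)\big((u,\sigma)-t\big)^2,\qquad t=q\,\frac{p-x}{2x-p}.$$

Call $\sigma$ *stable* if no flip decreases $|(u,\sigma)-t|$, that is, if

$$u_i\sigma_i\Big(t-\sum_{k\ne i}u_k\sigma_k\Big)\ge0,\qquad i=1,\ldots,p. \tag{2}$$

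Every fixed point is stable. Every solution of $(u,\sigma)=t$ is a ground state, hence a fixed point. As $x$ runs over $(p/2,p]$, the number $t$ takes all nonnegative values. So any pair $(u,t)$ with $u\ne0$, multiplied by a suitable nonzero number, comes from a network (1).

**2°.** Put

$$L=\log_2p,\qquad E=K-\sqrt{2KL-L^2}\quad(K\ge L).$$

Note that $0\le E\le K-L$. The abbreviation w.h.p. means with probability tending to 1 as $p\to\infty$.

**3°. Theorem.** *Let $A$ consist of $K=K(p)$ independent uniformly distributed vectors $\xi^1,\ldots,\xi^K\in\{\pm1\}^p$, and let $q\ge1$ be arbitrary.*

*a) If $1\le K\le L-\log_2L$, then w.h.p. $N(A)=K$.*

*b) If $L\le K\le p$, then for every fixed $\varepsilon>0$, w.h.p.*

$$\big|\log_2N(A)-E\big|\le\varepsilon K .$$

*In both cases the upper bound is provided by a network for which all vectors of $A$ are ground states.*

**4°.** Both bounds in b) come from the identity

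$$Ks+\frac{m^2-s^2}2-(K-L)m=\frac{(m-K+L)^2}2+\frac{(K-E)^2-(K-s)^2}2. \tag{3}$$

Its informal meaning is as follows. Suppose the network has $2^s$ fixed points, and look at $A$ on the $m$ coordinates of largest weight. There are about $2^{Ks+(m^2-s^2)/2}$ matrices of size $K\times m$ that can be seen there. Each of them occurs in a random $A$ about $2^{-(K-L)m}$ times. The product exceeds 1 for all $m$ only when $s>E$.

## Construction of the Standard

Define the *columns* of $A$ by $c_i=\big((1+\xi_i^\mu)/2\big)_{\mu=1}^K\in\{0,1\}^K$. For a set $I$ of coordinates, let $V(I)$ be the real span of the all-ones vector $\mathbf 1$ and the columns $c_i$, $i\in I$. A random $p\times p$ sign matrix is nonsingular w.h.p. [7]. Hence for $K\le p$ we may assume that $V(\{1,\ldots,p\})=\mathbb R^K$.

**1°. Proof of a).** Here $p2^{-K}\ge L$, so a given vector is absent from the list of columns with probability at most $e^{-L}$. Thus w.h.p. we can renumber the coordinates so that $c_\mu=e_\mu$ for $\mu\le K$. Put $z_\mu=(1+\sigma_\mu)/2$ and $y(\sigma)=\sum_{i>K}3^{-i}\sigma_i$. For a large $W$ define $(u,t)$ by

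$$(u,\sigma)-t=\sum_{\mu\le K}\big(W-y(\xi^\mu)\big)z_\mu+y(\sigma)-W .$$

All $\xi^\mu$ are exact solutions. If $\sum z_\mu\ne1$, a flip that moves this sum towards 1 decreases the modulus.

Now let $z=e_\mu$ and $\sigma\ne\xi^\mu$, and let $i$ be the first coordinate where they differ. The bracket in (2) equals $3^{-i}\xi_i^\mu+\sum_{k>i}3^{-k}(\xi_k^\mu-\sigma_k)$. It has the sign of $\xi^\mu_i=-\sigma_i$, so $\sigma$ is not stable. Therefore the fixed points are exactly the $K$ distinct vectors $\xi^\mu$. ∎

**2°.** For larger $K$ we make most of the weights superincreasing, as in the easy knapsacks of [8].

**Lemma 1.** *Let $I_0,I_1,\ldots,I_R$ be disjoint sets of coordinates. Suppose that each block $I_b$, $b\ge1$, consists of $h$ coordinates $i_0,\ldots,i_{h-1}$ with*

$$\sum_{k=0}^{h-1}2^kc_{i_k}\in V(I_0\cup\ldots\cup I_{b-1}). \tag{4}$$

*Let $\nu$ be the codimension of $V(I_0\cup\ldots\cup I_R)$ in $\mathbb R^K$, and let $|I_0|+\nu<p$. Then some network has all vectors of $A$ as ground states and has at most $2^{|I_0|+\nu}(Rh+2)$ fixed points.*

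*Proof.* Add $\nu$ unused coordinates to $I_0$ so that the span becomes $\mathbb R^K$. Regard each remaining coordinate as a further block of size one. These blocks also satisfy (4), with $h=1$.

By (4), for every block $b$ there is a vector $v^{(b)}$ supported on $I_0\cup\ldots\cup I_b$, equal to $2^k$ at $i_k$, such that $(v^{(b)},\xi^\mu)$ does not depend on $\mu$. Take $u=\sum_b\eta^bv^{(b)}$ with a small $\eta>0$. Let $t$ be the common value of $(u,\xi^\mu)$.

The weights outside $I_0$ are $\eta^b(2^k+O(\eta))$. List them as $w_1>w_2>\ldots$, number their spins accordingly, and put $W_j=\sum_{k>j}w_k$. Then $w_j>W_j$ for all $j$, and $w_j>2W_j$ for $j>Rh$.

Fix the spins in $I_0$, and consider the tree of initial segments $(\sigma_1,\ldots,\sigma_j)$ of stable vectors. Let $r_j$ be $t$ minus the contribution of $I_0$ and of the segment. Call the segment *open* if $|r_j|<W_j$.

If a segment is not open, (2) forces all later spins to have the sign of $r_j$, and its continuations are not open either. Two children of one segment cannot both be open, because their values of $r_j$ differ by $2w_j>2W_j$. So the open segments form a path, and the tree branches only on this path.

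Let $j>Rh$ and suppose that the child with $\sigma_j=1$ is open. Then $r_{j-1}>w_j-W_j>W_j$, and (2) excludes $\sigma_j=-1$. The opposite sign is symmetric. Thus the tree branches only at the first $Rh$ steps and at the end of the path. It has at most $Rh+2$ leaves. ∎

Taking $R=0$ and $I_0=\emptyset$, we have $\nu=K-1$ and obtain

$$N(A)\le2^K. \tag{5}$$

## Lower Bound

**1°.** A *slab* is a set $G=\{\alpha\in\{\pm1\}^j:\ a\le(v,\alpha)\le b\}$. We need a version of the container lemma of Braverman, Kol, Moran and Saxena [9], which rests on Clarkson's triangulation [10]. The lemma is stated in [9] with an unspecified constant in the exponent. That constant matters here, so we go through the argument.

**Lemma 2.** *For every $P\subset\{\pm1\}^j$ and $r\ge1$ there is a family of at most $(c\,rj^3)^{j+2}$ subsets of $P$, with $c$ an absolute constant, such that for every slab $G$ some member $C$ satisfies $P\cap G\subset C$ and $|C\setminus G|\le|P|/r$.*

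*Proof.* Put $D=j+2$ and $\theta=(v,a,b)\in\mathbb R^D$. Each $\alpha\in P$ defines two linear forms in $\theta$, namely $(v,\alpha)-a$ and $b-(v,\alpha)$. It lies in $G$ when both are nonnegative. There are $M=2|P|$ forms.

Say that a form *crosses* a list of at most $D$ vectors if it is positive on one of them and negative on another. The forms have at most $(2M+1)^D$ sign patterns, so there are at most $(2M+1)^{D^2}$ sets of crossing forms. By random sampling, some set $\mathcal R$ of $O(rD^2\log M)$ forms meets every such set of size greater than $M/(2r)$. Add the $D$ coordinate forms to $\mathcal R$. Then $|\mathcal R|=O(rj^3)$.

The closed faces of the arrangement defined by $\mathcal R$ are pointed cones. In every nonzero face $\Phi$ fix a nonzero vector $e(\Phi)$ on an extreme ray. Let $\Phi_1$ be the smallest face containing $\theta$. Subtract from $\theta$ the largest multiple of $e(\Phi_1)$ that leaves it in $\Phi_1$. The remainder lies in a smaller face. Repeating this, we obtain

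$$\theta=\sum_i\lambda_ie(\Phi_i),\qquad\lambda_i>0,\qquad\Phi_1\supsetneq\Phi_2\supsetneq\ldots$$

Let $C$ consist of those $\alpha\in P$ for which each of the two forms is either positive on some $e(\Phi_i)$ or zero on all of them. Clearly $P\cap G\subset C$. If $\alpha\in C\setminus G$, one of its forms crosses the list $\{e(\Phi_i)\}$. No form of $\mathcal R$ does so, since the list lies in $\Phi_1$. Hence $|C\setminus G|\le M/(2r)$.

The set $C$ depends only on the chain of faces. Extend the chain to one with a face in every dimension $0,\ldots,D$. For each $i$ choose a form $\ell_i\in\pm\mathcal R$ that vanishes on the face of dimension $i-1$ and is positive inside the face of dimension $i$. These forms determine the chain: the face of dimension $i$ spans the subspace $\ell_{i+1}=\ldots=\ell_D=0$ and adjoins the preceding face on the side $\ell_i>0$. So there are at most $2^D(2|\mathcal R|)^D$ chains. ∎

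**2°.** Let $L\le K\le p$ and $s=\lfloor E-\varepsilon K\rfloor$. We may assume $s\ge1$. Put $h=\lceil\sqrt K\rceil$ and $j_b=s+bh$. Let $m$ be the largest $j_b$ not exceeding $K-L-\sqrt K$. For large $p$,

$$m>s,\qquad m=K-L+O(\sqrt K),\qquad p-m\ge p/\sqrt K .$$

Put $k_0=\lceil3\sqrt K\rceil+1$. Except with probability $2^K2^p2^{-3p}\le 2^{-p}$,

$$\text{no $k_0$ vectors of $A$ coincide on a set of at least $p/\sqrt K$ coordinates.} \tag{6}$$

Assume (6). Suppose that a network has at most $2^{s-1}$ fixed points, and that they include $A$. Spins with $u_i=0$ do not affect $F$, so there are fewer than $s$ of them. Number these coordinates first, and the others in order of decreasing $|u_i|$.

If $x\le p/2$, then $F$ is strictly convex or strictly monotone in $Y$. At a fixed point all nonzero numbers $u_i\sigma_i$ then have one sign. So the vectors of $A$ take at most two values on the last $p-m$ coordinates, contrary to (6). Hence $x>p/2$.

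**3°.** For $s<j\le m$ consider the slab

$$G_j=\Big\{\alpha\in\{\pm1\}^j:\ \Big|\sum_{i\le j}u_i\alpha_i-t\Big|\le\sum_{i\ge j}|u_i|\Big\}.$$

*This slab has at most $2^s$ elements.* Indeed, let $\alpha\in G_j$. Among the vectors that begin with $\alpha$ or $-\alpha$, choose $\sigma$ with the least $|d|$, where $d=(u,\sigma)-t$. The sum $\sum_{i>j}u_i\sigma_i$ can be moved between its extreme values in steps of at most $2|u_j|$. Therefore $|d|\le|u_j|$.

A flip with $i>j$ does not decrease $|d|$, by the choice of $\sigma$. Neither does a flip with $i\le j$, because $u_i=0$ or $|u_i|\ge|d|$. Finally, $F(Y,-q)=F(-Y,q)\le F(Y,q)$ by the choice of $\sigma$, and convexity gives $F(Y,q-2)\le F(Y,q)$. So $\sigma$ is a fixed point. Each fixed point is obtained from at most two $\alpha$.

*For all but $2k_0$ vectors of $A$, the first $j$ coordinates belong to $G_j$ for all these $j$.* This is clear for a vector with $|d|\le|u_m|$. If $|d|>|u_m|$, then (2) forces $u_i\sigma_id<0$ for all $i>m$. By (6), fewer than $k_0$ vectors do this for each sign of $d$.

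**4°.** Define sets $C_b\subset\{\pm1\}^{j_b}$ successively. Put $C_0=\{\pm1\}^s$. Given $C_{b-1}$, apply Lemma 2 to

$$P=C_{b-1}\times\{\pm1\}^h,\qquad r=2^{h+1},\qquad G=G_{j_b},$$

and let $C_b$ be the resulting set. The family in the lemma is fixed in advance for each $P$.

By induction $|C_b|\le2^s+|P|/r\le2^{s+1}$. Also $C_b$ contains the initial segments of all nonexceptional vectors of $A$. Given $C_{b-1}$, there are at most $2^{hj_b+O(K\log K)}$ possibilities for $C_b$. There are at most $\sqrt K$ steps, so the last set has at most $2^{(m^2-s^2)/2+o(K^2)}$ possible values.

The ordered list of the first $m$ coordinates can be chosen in at most $2^{mL}$ ways, and the exceptional vectors in at most $2^K$ ways. With all these choices fixed, the remaining vectors fall into the last set with probability at most $2^{(s+1-m)(K-2k_0)}$.

By (3), the binary logarithm of the probability that (6) holds and our network exists is at most

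$$mL+\frac{m^2-s^2}2-K(m-s)+o(K^2)\le-\frac{\varepsilon^2K^2}2+o(K^2).$$

Thus w.h.p. $N(A)>2^{s-1}$. Since $\varepsilon$ is arbitrary, the lower bound in b) follows. ∎

## Upper Bound

**1°.** Fix a small $\varepsilon>0$ and put $s=\lceil E+\varepsilon K\rceil$. If $s\ge(1-2\varepsilon)K$, then (5) already gives $\log_2N(A)\le E+3\varepsilon K+1$. So assume $s<(1-2\varepsilon)K$. Then $K-E>3\varepsilon K$, whence $L>4\varepsilon^2K$. Put

$$\delta=\varepsilon^2/8,\qquad h=\lfloor\delta K\rfloor,\qquad j_b=s+bh,\qquad\kappa=2^{K-L+\delta K}.$$

Let $m=j_R$ be the largest $j_b$ not exceeding $(1-\varepsilon)K$. The number $R$ stays bounded as $p\to\infty$.

We shall construct a random matrix with the relations (4), and then find one of its values among the columns of $A$. The tool is the following theorem of Frankston, Kahn, Narayanan and Park [11, Theorem 1.6].

*Let $H$ be a random $\ell$-element subset of a finite set $X$, with rational probabilities, and suppose that $\Pr(H\supset S)\le\kappa_0^{-|S|}$ for all $S\subset X$. Then a uniformly random subset of $X$ of a given size at least $C\kappa_0^{-1}|X|\log\ell$ contains a possible value of $H$ with probability tending to 1 as $\ell\to\infty$. Here $C$ is an absolute constant.*

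**2°.** Define a random $K\times m$ matrix $Z$ of zeros and ones. Its first $s$ columns are independent and uniform. Let $Z_b$ denote the matrix formed by $\mathbf 1$ and the first $j_b$ columns.

For $b=1,\ldots,R$ choose an independent uniform vector $a_b\in\{0,\ldots,2^h-1\}^{j_{b-1}+1}$. Write the entries of $Z_{b-1}a_b$ in binary. The lowest $h$ digits, starting from the least significant, form the next $h$ columns of $Z$; this is *block $b$*. The higher digits form at most $\lceil\log_2K\rceil$ *carry columns*, which are not included in $Z$.

**3°.** *W.h.p.*

$$\operatorname{rank}Z_b\ge j_b-\sqrt K\quad\text{for all } b. \tag{7}$$

Since $s\ge\varepsilon K$, w.h.p. any four rows of $Z_0$ are linearly independent modulo 2. Reveal the binary digits of $a_b$ from the lowest one, and let $\beta_k$ be the vector of its $k$th digits. Modulo 2, the $k$th column of block $b$ equals $Z_{b-1}\beta_k$ plus a vector that is already known. So, given the past, its entries are unbiased and 4-wise independent. The same is true of each of the first $s$ columns.

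Let $c$ be the new column. Let $\Pi$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the earlier columns. Its rank $\rho$ is at least $\varepsilon K$. By 4-wise independence, $\|\Pi(\mathbf 1-2c)\|^2$ has mean $\rho$ and variance $2\sum_{\mu\ne\mu'}\Pi_{\mu\mu'}^2\le2\rho$. Hence $c$ lies in the earlier span with probability at most $2/(\varepsilon K)$. The expected number of such columns is at most $2/\varepsilon$, and Markov's inequality gives (7).

**4°.** Given $a=(a_1,\ldots,a_R)$, the rows of $Z$ are independent. Each has the form $f_a(z)$, where $z$ is uniform in $\{0,1\}^s$. We claim that w.h.p. $a$ satisfies

$$\Pr_z\big(f_a(z)_T=y\big)\le2^{-(1-o(1))|T|} \tag{8}$$

uniformly for all sets $T$ of columns with $1\le|T|\le s$ and all $y\in\{0,1\}^T$.

Let $z_1,\ldots,z_k$ be affinely independent modulo 2. For any $a_1,\ldots,a_{b-1}$, the corresponding rows of $Z_{b-1}$ are linearly independent modulo 2. So they map $a_b$ uniformly onto $(\mathbb Z/2^h)^k$. Therefore the last $m-s$ entries of $f_a(z_1),\ldots,f_a(z_k)$ are independent uniform bits.

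Let $\mathcal N$ be the number of solutions $z$ of $f_a(z)_T=y$. It follows that $\mathcal N$ has mean $\lambda=2^{s-|T|}\ge1$ and variance at most $\lambda$.

For $|T|\le K^{2/3}$, Chebyshev's inequality gives $\Pr(\mathcal N>(1+1/K)\lambda)\le K^2/\lambda\le2^{-\varepsilon K+o(K)}$. There are only $2^{o(K)}$ such pairs $(T,y)$.

For larger $T$ we count independent tuples, a standard device in linear hashing. Put $k=\lceil\sqrt{2K}\rceil$. If $\mathcal N\ge2^{k+1}\lambda$, there are at least $(\mathcal N/2)^k\ge2^{k^2}\lambda^k$ ordered affinely independent $k$-tuples of solutions. The expected number of such tuples is at most $\lambda^k$. So this event has probability at most $4^{-K}$, while there are at most $3^K$ pairs $(T,y)$. Since $k=o(|T|)$, this proves (8).

**5°.** Let $\mathcal G$ be the event that (7) and (8) hold. *For large $p$, every set $T$ of $\tau$ columns and every matrix $B$,*

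$$\Pr(Z_T=B\text{ and }\mathcal G)\le\kappa^{-\tau}. \tag{9}$$

For $\tau\le s$, apply (8) to the $K$ rows. The probability is at most $2^{-(1-o(1))K\tau}$, which suffices because $L>4\varepsilon^2K$.

Let $\tau>s$. Let $T_0$ consist of the first $s$ elements of $T$, and let $b_0$ be the least index with $T_0\subset\{1,\ldots,j_{b_0}\}$. Condition (8) for $T_0$ depends only on $a_1,\ldots,a_{b_0}$. The probability that it holds and that $Z_{T_0}$ has the prescribed value is at most $2^{-Ks+o(K^2)}$.

Now let $b>b_0$, and let $T$ have $\tau_b$ elements in block $b$. Condition on everything preceding $a_b$, and suppose that $\rho=\operatorname{rank}Z_{b-1}\ge j_{b-1}-\sqrt K$. Choose a nonsingular $\rho\times\rho$ submatrix $M$, and fix the entries of $a_b$ outside its columns.

By the Smith normal form, the kernel of $M$ on $(\mathbb Z/2^h)^\rho$ has at most $|\det M|\le K^K$ elements. Prescribing $\tau_b$ digits in each of the $\rho$ rows of $M$ leaves a fraction $2^{-\rho\tau_b}$ of this group. So the conditional probability of the prescribed digits is at most $K^K2^{-(j_{b-1}-\sqrt K)\tau_b}$.

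For $i>s+h$, the $i$th element of $T$ lies in a block $b>b_0$ with $j_{b-1}\ge i-h$. Multiplying the conditional probabilities, we obtain

$$-\log_2\Pr(Z_T=B\text{ and }\mathcal G)\ge Ks+\frac{\tau^2-s^2}2-hK-o(K^2).$$

Use (3) with $\tau$ in place of $m$, and the inequalities $0\le K-s\le K-E-\varepsilon K$. The right side is then at least

$$(K-L)\tau+\Big(\frac{\varepsilon^2}2-\delta-o(1)\Big)K^2\ge(K-L+\delta K)\tau .$$

This proves (9).

**6°.** It remains to provide for the carries. Let $g\sim\sqrt K$ be odd. For every carry column $v$ append $g$ *auxiliary columns*. In row $\mu$ they contain an independent uniformly random word of length $g$ with $(g-1)/2+v_\mu$ ones. Then $v$ lies in the span of $\mathbf 1$ and these columns.

The probability that $\tau$ given positions of such a word have given values is at most $\big(\frac{g+1}{2(g-\sqrt g)}\big)^\tau$ if $\tau\le\sqrt g$, and at most $(g+1)2^{-\tau}$ for any $\tau$. So it is at most $2^{-(1-o(1))\tau}$, uniformly in $\tau$. Given $Z$ and $a$, any $\tau$ auxiliary columns therefore take given values with probability at most $\kappa^{-\tau}$. Thus (9) also holds for the extended matrix, which has $\ell=m+o(K)$ columns.

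**7°.** Put $X=\{1,\ldots,\ell\}\times\{0,1\}^K$. Let $H$ be the set of pairs (number, column) of the extended matrix, conditioned on $\mathcal G$. Since $\Pr(\mathcal G)\ge1/2$, the quoted theorem applies with $\kappa_0=\kappa/2$. The size it requires is

$$2C\ell\log\ell\cdot2^{L-\delta K}=o(p).$$

Give each column of $A$ an independent uniform number from $\{1,\ldots,\ell\}$. This produces $p$ independent uniform points of $X$. Since $|X|\ge\ell p$, w.h.p. at least $p/2$ of them are distinct. Given their number, the distinct points form a uniform subset of $X$. So w.h.p. some $\ell$ distinct columns of $A$ form a value of the extended matrix satisfying (7).

Let $I_0$ consist of its first $s$ columns and its auxiliary columns, and let $I_1,\ldots,I_R$ be its blocks. Then (4) holds by construction, and $\nu\le\varepsilon K+h+\sqrt K$. In particular $|I_0|+\nu<K\le p$. For large $p$, Lemma 1 gives

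$$\log_2N(A)\le s+\varepsilon K+h+o(K)\le E+3\varepsilon K .$$

Since $\varepsilon$ is arbitrary, the Theorem is proved. ∎

## Rotated Model: Consequences and Interpretations

The statements below concern uniformly random vectors with $K\le p$, and hold w.h.p.

**1°.** $\boxed{\text{The threshold for spurious states is }K\sim\log_2p.}$

Part a) shows that the proposal of [1] works exactly for $K\le(1-\varepsilon)L$. For $K\ge(1+\varepsilon)L$ the ratio $E/K$ is bounded away from zero. The preassigned vectors are then a vanishing fraction of the fixed points, whatever rotation and distortion are used.

**2°.** $\boxed{N=p^{\gamma+o(1)}\quad\text{for}\quad K\sim\big(1+\gamma+\sqrt{2\gamma}\big)\log_2p,\quad\gamma>0.}$

This is the solution of $E=\gamma L$. Tolerating polynomially many spurious states increases the capacity only by a constant factor. For example, $2\log_2p$ vectors require $p^{2-\sqrt3+o(1)}$ fixed points.

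**3°.** $\boxed{N=2^{(1-o(1))K}\quad\text{when}\quad K/\log_2p\to\infty.}$

As many as $p$ random vectors can be made ground states. But the simple bound (5) is then optimal in the exponent: on average, each further vector doubles the number of fixed points.

**4°.** $\boxed{\text{The same law holds for number partitioning.}}$

The constructions bound the number of stable vectors, and the lower bound uses only the stability of the vectors of $A$. So the Theorem also gives the least number of single-flip local minima of $|(u,\sigma)-t|$, over all real $u$ and $t$ for which $K$ given random partitions are local minima.

The lower bound allows weights of unlimited precision, and the constructions use weights of very different sizes. The Theorem does not address bounded precision, basins of attraction, or the models of [1] with a magnetic field or unequal distortions.
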